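# Limited-Range Optimal Transport-based Coverage Control: Almost Global Convergence to Order-Optimal Deployments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large robot swarm has to deploy itself using only what each robot perceives nearby. Known short-range coverage laws reach critical configurations, with no bound on their quality. We modify the optimal transport-based coverage control of Inoue, Ito, and Yoshida so that each robot senses within a radius $R$, communicates within $2R$, and stores one scalar. The workspace is a convex polytope in $\mathbb R^d$, $d\ge2$. The target density is positive, Lipschitz, and subanalytic, such as a truncated Gaussian mixture. We prove that a radius of order $n^{-1/d}\sqrt{\log n}$ suffices for $n$ robots. From almost every initial state in which each robot has a region of positive mass, the swarm converges without collision to a configuration within $\infty$-Wasserstein distance $O(n^{-1/d})$ of the target. This order of error is optimal. The radius is optimal up to the factor $\sqrt{\log n}$ among laws that leave an isolated robot at rest in a constant density. The law is deterministic and needs no separation of time scales. We do not bound the convergence time.

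## I. Introduction

Robot swarms are built from simple units, each of which perceives only its immediate surroundings. *Coverage control* asks such a swarm to arrange itself according to a prescribed density. A basic question is whether robots that see only a few inter-robot spacings can reach a nearly optimal deployment from an arbitrary start. The obstacle is jamming: short-range forces may balance while one part of the workspace is overcrowded and a distant part is empty.

The standard method is the *Voronoi tessellation-based coverage control (VTCC)* of Cortés et al. [1], which has a limited-range version [2]. Both converge to critical points of a coverage cost, whose value is not controlled. Weighted regions were later used to equalize the workloads of the robots [3]. Inoue, Ito, and Yoshida [4] derived the *optimal transport-based coverage control (OTCC)*, in which positions and weights evolve together. They gave a sufficient condition for the Lyapunov stability of an equilibrium and observed numerically that the OTCC is trapped less easily than the VTCC. They also argued that it is scalable when the robots are already spread out. If the robots start in a cluster, however, some of their regions extend across the workspace.

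Related guarantees come from the theory of optimal transport. Mérigot, Santambrogio, and Sarrazin [5] bound the error after one Lloyd step from a well-separated configuration, and they exhibit critical points with error of order one. Portales, Cazelles, and Pauwels [6] prove convergence of Lloyd's iteration to a single critical point. Gu, Guo, and Zhang [7] add noise and show that the best configuration visited approaches the global minimum. In the equal-mass setting, these methods solve a global transport problem at every step. Short-range particle methods [8, 9] are analyzed through a continuum limit on bounded time intervals. To our knowledge, no law whose range vanishes as the swarm grows has been shown to reach order-optimal deployments.

In this study we construct such a law, the *limited-range OTCC*. For positive, Lipschitz, subanalytic densities on convex polytopes of dimension $d\ge2$, our contributions are as follows:

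- With range of order $n^{-1/d}\sqrt{\log n}$, almost every admissible initial state leads to a deployment with the optimal error order $n^{-1/d}$ (Theorem 1).
- The coupled dynamics has an explicit Lyapunov function for every gain, and almost every trajectory converges to a spectrally stable equilibrium (Theorem 2).
- At this range, no spectrally stable equilibrium is jammed (Theorem 3).
- Lower bounds show which features of Theorem 1 cannot be improved (Proposition 11).

*Notation:* The Euclidean norm is $\|\cdot\|$, Lebesgue measure is $|\cdot|$, and surface measure is $\mathcal H^{d-1}$. For a vector $e$, not necessarily of unit length, $\partial_e=e\cdot\nabla$. We write $h=n^{-1/d}$ and fix a closed ball $B(y_\Omega,r_\Omega)$ in the workspace $\Omega$. The letters $C,c$ denote positive constants that may change from line to line.

## II. Review of Optimal Transport-based Coverage Control

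This section recalls the law of [4] and one transport estimate. Let $\rho$ be a probability density on $\Omega$, and let the robots obey $\dot x_i=u_i$, $i=1,\dots,n$. Their distribution is $\mu_x=\frac1n\sum_i\delta_{x_i}$.

**Definition 1 (Wasserstein distance).** For $1\le q\le\infty$, $W_q(\mu,\mu')$ is the infimum of the $L^q(\pi)$ norm of $\|y-y'\|$ over all couplings $\pi$ of $\mu$ and $\mu'$.

The distance $W_q$ is nondecreasing in $q$, so a bound on $W_\infty$ is the strongest. Give robot $i$ a weight $\phi_i\in\mathbb R$ and define its *bid* for a point $y$ as
$$p_i(y)=\phi_i-\tfrac12\|y-x_i\|^2. \tag{1}$$
Kantorovich duality gives $\frac12W_2^2(\mu_x,\rho)=\max_\phi\{\frac1n\sum_i\phi_i-\int_\Omega\max_ip_i\,\rho\}$. The *Laguerre region* $V_i$ is the part of $\Omega$ where robot $i$ bids highest. Its mass and centroid are
$$a_i=\int_{V_i}\rho\,dy,\qquad b_i=\frac1{a_i}\int_{V_i}y\,\rho\,dy. \tag{2}$$
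The OTCC is
$$u_i=-k(x_i-b_i),\qquad \dot\phi_i=k'\left(\tfrac1n-a_i\right). \tag{3}$$
Freezing $\phi\equiv0$ gives the VTCC, whose cost is $J(x)=\int_\Omega\min_i\frac12\|y-x_i\|^2\rho\,dy$.

**Proposition 1 ([10, Theorem 1.2]).** *Let $\rho,\rho'$ be probability densities with values in $[1/\lambda,\lambda]$ on a bounded connected Lipschitz domain. Then $W_\infty(\rho,\rho')\le C\|\rho-\rho'\|_{L^\infty}$, where $C$ depends only on $\lambda$ and the domain.*

## III. Proposed Control Method

This section defines the controller, states the main result, and derives a Lyapunov function. The following assumption holds throughout.

**Assumption 1.** We have $d\ge2$ and $n\ge2$. The workspace $\Omega\subset\mathbb R^d$ is a compact convex polytope with nonempty interior. The density $\rho$ is positive, Lipschitz, and globally subanalytic on $\Omega$.

The last condition holds if $\rho$ is real analytic near $\Omega$, or continuous and piecewise polynomial. It is used only in Proposition 7.

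We add a fictitious bidder $p_0\equiv0$ and, from now on, set
$$p=\max_{0\le j\le n}p_j,\qquad V_j=\{y\in\Omega: p_j(y)=p(y)\}\quad(0\le j\le n). \tag{4}$$
For $i\ge1$, the region $V_i$ is convex: it is the Laguerre region intersected with the ball of radius $\sqrt{2\phi_i}$ around $x_i$. The set $V_0$ is the unclaimed part of the workspace. We define $a_i$ and $b_i$ by (2), and we call $p$ the *pressure*.

**Definition 2.** Given a gain $k>0$, a range $R>0$, and a function $\Lambda$, the *limited-range OTCC* is
$$u_i=-k(x_i-b_i),\qquad \dot\phi_i=k\left(\Lambda(a_i)-\phi_i-\tfrac12\|x_i-b_i\|^2\right). \tag{5}$$

**Assumption 2.** The function $\Lambda$ is real analytic near $[0,1]$ and strictly decreasing on $[0,1]$. It satisfies $0<\Lambda(0)\le R^2/2$ and $\Lambda(2/n)\le0$.

Our main example, with a tolerance $\tau\in(0,1]$, is
$$\Lambda(a)=\frac{R^2}{6}\left(1+2\tanh\frac{1-na}{\tau}\right). \tag{6}$$
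The law is defined on the open set $\mathcal A$ of states $(x,\phi)$ with distinct positions and $a_i>0$ for all $i\ge1$. A state in $\mathcal A$ is *admissible* if $x_i\in\Omega$ and $\phi_i\le R^2/2$ for all $i$. We denote the set of admissible states by $\mathcal S$.

**Theorem 1.** *Under Assumption 1, there are constants $C_*,C$, depending only on $\Omega$ and $\rho$, with the following property. Let*
$$k>0,\qquad R\ge C_*\,n^{-1/d}\sqrt{\log n},\qquad 0<\tau\le n^{-1/d},$$
*and let $\Lambda$ be given by (6). For Lebesgue-almost every initial state in $\mathcal S$, the solution of (5) exists for all $t\ge0$, stays in $\mathcal S$, and converges to an equilibrium $(x^*,\phi^*)\in\mathcal S$. At this equilibrium the regions $V_1,\dots,V_n$ cover $\Omega$, and*
$$|na_i-1|\le\tau,\qquad \operatorname{diam}V_i\le Cn^{-1/d},\qquad W_\infty(\mu_{x^*},\rho)\le Cn^{-1/d},\qquad J(x^*)\le C\min J.$$

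**Remark 1.** The law is local on $\mathcal S$. Since $V_i\subset B(x_i,R)$, robot $i$ needs $\Omega$ and $\rho$ only in that ball, and it needs $(x_j,\phi_j)$ only if $\|x_j-x_i\|\le2R$. In the plane, the range in Theorem 1 has the same order as the radius needed merely to connect $n$ uniformly random points [11].

Initialization is also local. Let $d_i=\min\{2R,\min_{j\ne i}\|x_i-x_j\|\}$, and let robot $i$ draw $\phi_i$ uniformly from $(0,d_i^2/8)$. The initial balls are then disjoint, so the state is admissible. Theorem 1 therefore holds with probability one whenever the initial positions have a joint density, however concentrated it is.

**Remark 2.** Near $a_i=1/n$, the weight dynamics in (5) contains that of (3), with $k'=k|\Lambda'(1/n)|$. The saturation of $\Lambda$ and the leak $-k\phi_i$ keep the range bounded. The term $-\frac k2\|x_i-b_i\|^2$ vanishes at equilibrium, and it is what produces a Lyapunov function. Ball-truncated Laguerre regions and energies of the form (12) below appear in Natale [9], where the weights are solved for exactly at each instant. Bourne and Roper [12] study such energies without truncation.

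We now rescale time so that $k=1$, and we change coordinates. Put
$$\ell_j(y)=p_j(y)+\tfrac12\|y\|^2,\qquad U=\max_{0\le j\le n}\ell_j.$$
The function $U$ is convex, and $\ell_0=\frac12\|y\|^2$ is fixed. For $i\ge1$, the function $\ell_i(y)=x_i\cdot y+\psi_i$ is affine, with $\psi_i=\phi_i-\frac12\|x_i\|^2$. We identify $\ell_i$ with $(x_i,\psi_i)$ and use $\ell=(\ell_1,\dots,\ell_n)$ as the state. This change of coordinates is a diffeomorphism that preserves volume. Direct substitution turns (5) into
$$\dot\ell=f(\ell):=\tilde\ell-\ell,\qquad \tilde\ell_i(y)=\tfrac12\|y\|^2-\tfrac12\|y-b_i\|^2+\Lambda(a_i). \tag{7}$$
This has the form of the score dynamics used for learning in games [13].

Define
$$G(\ell)=\int_\Omega p\,\rho\,dy,\qquad z_i=(m_i,a_i)=\int_{V_i}(y,1)\,\rho\,dy.$$
On each interface $\Gamma_{ij}=V_i\cap V_j$, define the measure $d\omega_{ij}=\rho\,\|\nabla\ell_i-\nabla\ell_j\|^{-1}d\mathcal H^{d-1}$. The next statement is the truncated version of a standard formula [14].

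**Proposition 2.** *The function $G$ is $C^2$ on $\mathcal A$, with $\nabla G=z$. For affine functions $\eta_1,\dots,\eta_n$ and $\eta_0=0$, its Hessian $M$ satisfies*
$$\langle M\eta,\eta\rangle=\sum_{0\le i<j\le n}\int_{\Gamma_{ij}}(\eta_i-\eta_j)^2\,d\omega_{ij}\ \ge0. \tag{8}$$
*On $\mathcal S$, for every $i\ge1$ and with $C=C(\Omega,\rho,R)$,*
$$\sum_{j\ne i}\omega_{ij}(\Gamma_{ij})\le C\Big(1+\max_{j\ge1,\,j\ne i}\|x_i-x_j\|^{-1}\Big). \tag{9}$$

*Proof.* Ties between bids form null sets, so dominated convergence gives $\nabla G=z$.

Fix $i\ge1$. The region $V_i$ is cut out of $\Omega$ by the constraints $\ell_i-\ell_j\ge0$, whose zero sets are $n-1$ hyperplanes and one sphere of positive radius. These hyperplanes are distinct. Otherwise one of three functions $\ell_i,\ell_j,\ell_l$ would be a strict convex combination of the other two, and its region would have zero mass. None of them contains a facet of $\Omega$, since then $V_i$ or $V_j$ would have zero mass. Hence any two of the hypersurfaces bounding $V_i$ meet in an $\mathcal H^{d-1}$-null set.

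Treat the constraints as independent parameters. By the coarea formula, perturbing $\ell_i-\ell_j$ in an affine direction $\xi$ changes $z_i$ at the rate $\int_{\Gamma_{ij}}(y,1)\,\xi\,d\omega_{ij}$. Because the overlaps are null, this rate is continuous in all the parameters. Thus $z$ is $C^1$, and summation gives (8).

For (9), the surface area of the convex set $V_i$ is at most that of $\Omega$. The spherical part contributes at most $C(2\phi_i)^{(d-2)/2}\le C$. ∎

Let $\Theta(z)=\sum_i\big(\frac{\|m_i\|^2}{2a_i}+\int_0^{a_i}\Lambda\big)$. Then $\nabla\Theta(z)=\tilde\ell$. For $\zeta=(\zeta_i^m,\zeta_i^a)_i$,
$$\langle\nabla^2\Theta\,\zeta,\zeta\rangle=\sum_{i=1}^n\left(\frac{\|\zeta_i^m-b_i\zeta_i^a\|^2}{a_i}+\Lambda'(a_i)(\zeta_i^a)^2\right). \tag{10}$$
The vector field $f$ is therefore $C^1$ on $\mathcal A$, with Jacobian
$$Df=\nabla^2\Theta\,M-I. \tag{11}$$

**Proposition 3.** *The energy*
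$$\mathcal E=\sum_{i=1}^n\left(\int_{V_i}\tfrac12\|y-b_i\|^2\rho\,dy-\int_0^{a_i}\Lambda\right) \tag{12}$$
*satisfies $\nabla\mathcal E=-Mf$. Hence $\dot{\mathcal E}=-\langle Mf,f\rangle\le0$ along solutions.*

*Proof.* We have $\langle z,\ell\rangle-G=\sum_{i\ge1}\int_{V_i}\frac12\|y\|^2\rho\,dy$, so $\mathcal E=\langle z,\ell\rangle-G-\Theta(z)$. Differentiation gives $\nabla\mathcal E=M\ell+z-z-M\tilde\ell=-Mf$. ∎

## IV. Stability Analysis

In this section we prove almost global convergence. Constants here may depend on $n$, $R$, and $\Lambda$. An equilibrium is a state in $\mathcal A$ with
$$x_i=b_i,\qquad\phi_i=\Lambda(a_i)\qquad(i=1,\dots,n). \tag{13}$$
We call it *spectrally stable* if $Df$ has no eigenvalue with positive real part there. Every Lyapunov stable equilibrium has this property.

**Theorem 2.** *Under Assumptions 1 and 2, for almost every initial state in $\mathcal S$, the solution of (5) exists for all $t\ge0$, stays in $\mathcal S$, and converges to a spectrally stable equilibrium in $\mathcal S$.*

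The main difficulty is that $f$ is singular where robots collide or a region vanishes. The next three propositions deal with these events. The first sharpens the monotonicity argument used in [5, 9].

**Proposition 4.** *A solution starting in $\mathcal S$ stays in $\mathcal S$ as long as it exists, and for $i\ne j$,*
$$\frac{d}{dt}\|x_i-x_j\|\ge-\|x_i-x_j\|+c\,a_i. \tag{14}$$

*Proof.* Invariance follows from $b_i\in\Omega$ and $\dot\phi_i\le R^2/2-\phi_i$.

Let $\nu=(x_i-x_j)/\|x_i-x_j\|$. For some $s$, we have $V_i\subset\{\nu\cdot y\ge s\}$ and $V_j\subset\{\nu\cdot y\le s\}$. A slab of width $r$ has mass at most $C_1r$. Hence half of the mass of $V_i$ lies where $\nu\cdot y\ge s+a_i/(2C_1)$, and so $\nu\cdot(b_i-b_j)\ge a_i/(4C_1)$. Since $\frac d{dt}\|x_i-x_j\|=\nu\cdot(b_i-b_j)-\|x_i-x_j\|$, this gives (14). ∎

Since $\phi_i>0$ on $\mathcal A$, the set $\mathcal S$ is bounded. The field $f$ is bounded on $\mathcal S$, so these solutions are uniformly Lipschitz in time.

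**Proposition 5.** *For almost every initial state in $\mathcal S$, the solution exists for all $t\ge0$.*

*Proof.* We use a flux estimate in the spirit of [15]. Let $U_i=\max_{j\ge0,\,j\ne i}\ell_j$, and define the margin $s_i=\max_\Omega(\ell_i-U_i)$. When the positions are distinct, $a_i>0$ if and only if $s_i>0$. Suppose that the maximal existence time $T^*$ is finite. The state then has a limit outside $\mathcal A$, and its positions are distinct by (14). Hence $s_i(t)\to0$ for some $i$.

*Step 1: a lower bound on $\dot s_i$.* Let $y^*\in V_i$ attain the margin at time $t$, and put $\tilde\ell_0=\ell_0$. For each $j$ that attains $U_i(y^*)$,
$$(\dot\ell_i-\dot\ell_j)(y^*)=(\tilde\ell_i-\tilde\ell_j)(y^*)-s_i.$$
Moreover $\tilde\ell_j(y)\le\frac12\|y\|^2+\Lambda(0)$ for all $j\ge0$. Therefore, for almost every $t$,
$$\dot s_i\ge-g_i,\qquad g_i:=s_i+\Lambda(0)-\Lambda(a_i)+\tfrac12(\operatorname{diam}V_i)^2.$$

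*Step 2: the flux vanishes.* Write $s_i=\psi_i+H$, where $H=\max_{y\in\Omega}(x_i\cdot y-U_i(y))$ does not depend on $\psi_i$. The function $H$ is convex in $x_i$, and every maximizer is a subgradient. Thus the maximizer is unique for almost every choice of the coordinates other than $\psi_i$. For such a choice, the region
$$V_i=\{y\in\Omega:x_i\cdot y-U_i(y)\ge H-s_i\}$$
shrinks to a point as $s_i\downarrow0$, and so $g_i\to0$. Integrating first in $\psi_i$ and using dominated convergence, we obtain
$$\lim_{\varepsilon\to0}\frac1\varepsilon\int_{\mathcal S\cap\{s_i<\varepsilon\}}g_i\,d\ell=0. \tag{15}$$

*Step 3: bounded compression.* Fix $T>0$ and a compact set $K\subset\mathcal S$. By (14), solutions from $K$ have uniformly separated positions up to time $T$. The first term in (10) is positive semidefinite, and so is $M$. Hence (9) and (11) give
$$\operatorname{tr}Df\ge\sum_i\Lambda'(a_i)\sum_{j\ne i}\omega_{ij}(\Gamma_{ij})-n(d+1)\ge-C$$
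along these solutions. By Liouville's formula, the Jacobian determinant of the flow is at least $e^{-CT}$ up to time $T$.

Let $K_i\subset K$ consist of the initial states with $T^*\le T$ and $s_i(t)\to0$ as $t\to T^*$. For $\varepsilon<\min_Ks_i$, Step 1 shows that each of them satisfies $\int_0^{T^*}g_i\mathbf 1_{\{s_i<\varepsilon\}}dt\ge\varepsilon$. Integrating over initial states and changing variables along the flow bounds the outer measure of $K_i$ by
$$\frac{Te^{CT}}{\varepsilon}\int_{\mathcal S\cap\{s_i<\varepsilon\}}g_i\,d\ell.$$
By (15), $K_i$ is null. A countable union over $i$, $T$, and $K$ completes the proof. ∎

**Proposition 6.** *If a solution in $\mathcal S$ exists for all $t\ge0$, then each of its limit points belongs to $\mathcal S$ and is an equilibrium.*

*Proof.* The sets $V_j$ and the moments $z_j$ are defined by (4) at every state, including those outside $\mathcal A$. Let $\ell^*=\lim_N\ell(t_N)$, where $t_N\to\infty$.

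*Step 1: if $a_j^*>0$, then $x_j^*$ differs from all other positions.* Let $\mathcal C=\{i\ge1:\ell_i^*=\ell_j^*\}$. Ties of $\ell_j^*$ with indices outside $\mathcal C$ form a null set. Hence there is a closed ball $B\subset\Omega$ on which $\ell_j^*>\ell_l^*$ for all $l\notin\mathcal C$, including $l=0$.

Since the solution is Lipschitz in time, there is $\theta>0$ such that the regions indexed by $\mathcal C$ cover $B$ throughout $[t_N-\theta,t_N]$ for large $N$. Along a subsequence, some $i\in\mathcal C$ therefore satisfies $\int_{t_N-\theta}^{t_N}a_i\,dt\ge c$. Integrating (14) shows that $x_i^*\ne x_l^*$ for every robot $l\ne i$. Since $x_i^*=x_j^*$, we have $i=j$, which proves the claim.

It follows that $z$ is continuous at every limit point. If $a_j^*>0$, all ties involving $j$ are null, and dominated convergence applies. If $a_j^*=0$, we use $\limsup\mathbf 1_{V_j}\le\mathbf 1_{V_j^*}$.

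*Step 2: robots with positive mass are at rest.* Along a subsequence, $\ell(t_N+t)$ converges locally uniformly in $t\in\mathbb R$ to a curve $\ell^\infty(t)$ of limit points. By Step 1, $z(\ell(t_N+t))$ also converges locally uniformly.

Suppose that $a_j(\ell^\infty(t_0))>0$. For $t$ near $t_0$ and large $N$, robot $j$ is uniformly separated from the others at time $t_N+t$. The Cauchy–Schwarz inequality for $M$ and (9) then give
$$\|\dot z_j\|=\|(Mf)_j\|\le C\langle Mf,f\rangle^{1/2}.$$
Since $\mathcal E$ is bounded, Proposition 3 gives $\int_0^\infty\langle Mf,f\rangle\,dt<\infty$. Thus the continuous function $z_j(\ell^\infty(t))$ is locally constant wherever it is nonzero. It is therefore constant on $\mathbb R$.

Let $\mathcal J$ be the set of robots with $a_j^*>0$, and let $\mathcal I$ be the set of the remaining robots. For $j\in\mathcal J$, the curve $\ell_j^\infty$ is a bounded solution on $\mathbb R$ of $\dot\ell_j=\tilde\ell_j-\ell_j$ with constant $\tilde\ell_j$. Hence it equals $\tilde\ell_j$. Uniformly on $[t_N,t_N+1]$, we conclude that
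$$\dot\ell_j\to0,\quad\phi_j\to\Lambda(a_j^*)<\Lambda(0)\quad(j\in\mathcal J),\qquad A:=\sum_{i\in\mathcal I}a_i\to0. \tag{16}$$

*Step 3: $\mathcal I$ is empty.* Suppose not. Define
$$\hat p=\max_{j\in\mathcal J\cup\{0\}}p_j,\qquad P(t)=\int_\Omega(p-\hat p)\,\rho\,dy.$$
We have $P(t)>0$, because the solution is in $\mathcal A$ at all finite times. The function $p-\hat p$ is nonnegative, bounded, and uniformly Lipschitz, and it vanishes outside $\bigcup_{i\in\mathcal I}V_i$. If it equals $r$ at some point, it is positive on a subset of $\Omega$ of mass at least $cr^d$. Therefore
$$\max_\Omega(p-\hat p)\le CA^{1/d},\qquad P\le CA^{1+1/d}. \tag{17}$$
Let $j(y)\in\mathcal J\cup\{0\}$ attain $\hat p(y)$. Since $\dot\ell_i$ is affine, (7) and (16) give
$$\dot P=\sum_{i\in\mathcal I}\int_{V_i}\big(\dot\ell_i-\dot\ell_{j(y)}\big)\rho\,dy=\sum_{i\in\mathcal I}a_i\big(\Lambda(a_i)-p_i(b_i)+o(1)\big)$$
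uniformly on $[t_N,t_N+1]$. Here $\Lambda(a_i)\to\Lambda(0)$. By (16) and (17), and because $\Lambda(0)>0$,
$$p_i(b_i)\le\max_\Omega\hat p+CA^{1/d}\le\Lambda(0)-c$$
for large $N$. Hence $\dot P\ge cA\ge cP^{d/(d+1)}$ on this interval. Since $P>0$, integration gives $P(t_N+1)\ge c$. This contradicts (16) and (17).

Thus all masses at $\ell^*$ are positive. The positions are distinct by Step 1, and $\ell^*$ is an equilibrium by Step 2. ∎

To obtain a single limit we follow the strategy of [6], which rests on two published facts. "Definable" refers to the o-minimal structure $\mathbb R_{\rm an,exp}$.

- **(F1)** If a globally subanalytic function $F(\ell,y)$ is integrable in $y$ for each $\ell$, then $\ell\mapsto\int F(\ell,y)\,dy$ is definable [16, 17].
- **(F2)** If $L>0$ is a definable $C^1$ function on a bounded open set, then there are $r>0$ and an increasing positive $C^1$ function $\vartheta$ such that $\vartheta'(L)\|\nabla L\|\ge1$ wherever $L<r$ [18, Theorem 1].

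**Proposition 7.** *Every solution in $\mathcal S$ that exists for all $t\ge0$ converges.*

*Proof.* By Proposition 6, the solution eventually stays in a finite union $O$ of open balls whose closure lies in $\mathcal A$. On $O$ we have $\|\nabla^2\Theta\,Mf\|^2\le C_2\langle Mf,f\rangle$ for some $C_2>0$. By (11),
$$\frac d{dt}\|f\|^2\le-\|f\|^2+C_2\langle Mf,f\rangle.$$
The function $L=C_2\mathcal E+\|f\|^2$ therefore satisfies $\dot L\le-\|f\|^2$. It also satisfies $\|\nabla L\|\le C\|f\|$, by Proposition 3.

By (F1), $G$ is definable, and hence so are $z=\nabla G$, $f$, and $L$. Subtract a constant so that $L\downarrow0$ along the solution. If $L$ reaches $0$ in finite time, then $f=0$ from that time on. Otherwise, apply (F2) on $O\cap\{L>0\}$. For large $t$,
$$-\frac d{dt}\vartheta(L)\ge\frac{\|f\|^2}{\|\nabla L\|}\ge c\|\dot\ell\|.$$
The trajectory thus has finite length. ∎

*Proof of Theorem 2:* By Propositions 4–7, almost every solution exists for all time and converges to an equilibrium in $\mathcal S$. We exclude unstable limits by the standard argument [19].

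At an equilibrium that is not spectrally stable, the time-one map is a local $C^1$ diffeomorphism with an eigenvalue of modulus greater than one. The center-stable manifold theorem [20, Theorem III.7] gives a neighborhood of the equilibrium and a $C^1$ submanifold of positive codimension. This submanifold contains every point whose forward iterates all stay in the neighborhood.

Countably many of these neighborhoods cover all such equilibria. A solution converging to one of them lies, at some integer time, on one of countably many null sets. Preimages of null sets under local diffeomorphisms are null, which ends the proof. ∎

## V. Performance Analysis

We now show that stable equilibria are not jammed. In this section, constants depend only on $\Omega$ and $\rho$. In particular, they do not depend on $n$, $R$, or $\Lambda$.

**Theorem 3.** *Under Assumptions 1 and 2, there are constants $C$ and $C_0$ such that every spectrally stable equilibrium satisfies*
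$$\max_{i\ge1}\operatorname{diam}V_i\le Ch,\qquad \max_\Omega p-\min_\Omega p\le C_0h^2\log n. \tag{18}$$
*If $\Lambda(1/n)>C_0h^2\log n$, then $V_1,\dots,V_n$ cover $\Omega$, and*
$$|\Lambda(a_i)-\Lambda(1/n)|\le C_0h^2\log n\qquad(i=1,\dots,n). \tag{19}$$

The proof has two parts. Stability against incompressible motions forces all regions to be small. Small regions, in turn, can sustain only a logarithmic variation of the pressure.

Fix a spectrally stable equilibrium, and put $D=\max_{i\ge1}\operatorname{diam}V_i$. By (13), $x_i\in V_i$ and $\Lambda(a_i)=\phi_i>0$, so $a_i<2/n$. We have $\nabla p=x_i-y$ almost everywhere on $V_i$, and $\nabla p=0$ almost everywhere on $V_0$. Hence
$$\|\nabla p\|\le D\ \text{ a.e. on }\Omega,\qquad\int_{V_i}\nabla p\,\rho\,dy=0. \tag{20}$$
Below, $\nabla^2U$ denotes the distributional Hessian of $U$, which is a positive semidefinite matrix-valued measure.

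**Proposition 8.** *Every smooth divergence-free vector field $\sigma$ with compact support in the interior of $\Omega$ satisfies*
$$\sum_{i=1}^n\frac1{a_i}\left\|\int_{V_i}\sigma\,dy\right\|^2\le Q:=\frac1{\min\rho}\int\sigma^\top\nabla^2U\,\sigma. \tag{21}$$

*Proof.* The matrix $\nabla^2\Theta\,M$ has the same eigenvalues as the symmetric matrix $M^{1/2}\nabla^2\Theta\,M^{1/2}$. By (11) and spectral stability, they are at most $1$. Hence, for every $\eta$,
$$\langle\nabla^2\Theta\,M\eta,M\eta\rangle\le\langle M\eta,\eta\rangle. \tag{22}$$
Let $\zeta_i=(\int_{V_i}\sigma\,dy,\,0)$, and let $\nu_{ij}$ be the unit normal of $\Gamma_{ij}$ pointing out of $V_i$. For every $\eta$, the divergence theorem gives
$$\langle\zeta,\eta\rangle=\sum_{i\ge1}\int_{V_i}\nabla\eta_i\cdot\sigma\,dy=\sum_{0\le i<j\le n}\int_{\Gamma_{ij}}(\eta_i-\eta_j)\,\sigma\cdot\nu_{ij}\,d\mathcal H^{d-1}.$$
In the interior of $\Omega$,
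$$\nabla^2U=I\,\mathbf 1_{V_0}\,dy+\sum_{i<j}\|\nabla\ell_i-\nabla\ell_j\|\,\nu_{ij}\nu_{ij}^\top\,\mathcal H^{d-1}|_{\Gamma_{ij}}.$$
The Cauchy–Schwarz inequality and (8) thus yield $\langle\zeta,\eta\rangle^2\le Q\langle M\eta,\eta\rangle$.

In particular, $\zeta$ is orthogonal to $\ker M$, so $\zeta=M\eta$ for some $\eta$. For this $\eta$, the same inequality gives $\langle M\eta,\eta\rangle\le Q$. Now apply (22) and (10). The terms containing $\Lambda'$ vanish because $\zeta_i^a=0$, and (21) follows. ∎

**Proposition 9.** *We have $D\le Ch$.*

*Proof.* Let $V=V_i$ be a region of diameter $D$. By John's theorem [21], there is an ellipsoid $E$ with center $y_0$ such that $E\subset V\subset y_0+d(E-y_0)$. Let $\alpha_1\ge\dots\ge\alpha_d$ be its semi-axes, with directions $e_1,\dots,e_d$. Then
$$\alpha_d\le D\le2d\alpha_1,\qquad c|E|\le a_i\le C|E|.$$
It suffices to prove $D\le C\alpha_d$, since then $D^d\le C|E|\le Ca_i\le C/n$.

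We test (21) with a vortex that runs along the long axis inside $V$ and returns just outside $V$.

*Step 1: the return path.* Choose $q\in\{y_\Omega\pm r_\Omega e_d\}$ with $|e_d\cdot(q-y_0)|\ge r_\Omega$. Put $s=2d\alpha_d/r_\Omega$ and $w=s(q-y_0)$. If $s>1/2$, then $\alpha_d\ge c\ge cD$ and we are done. Assume therefore that $s\le1/2$. We have
$$\|w\|\le C\alpha_d,\qquad|w\cdot e_d|\ge2d\alpha_d.$$
Let $E'$ be the interior of $y_0+\frac12(E-y_0)$. For $y\in E'$ and $t\in[0,1]$,
$$y+tw=(1-ts)\left(y_0+\frac{y-y_0}{1-ts}\right)+ts\,q.$$
The point in parentheses is interior to $E$, so the tube $E'+[0,1]w$ lies in the interior of $\Omega$. Moreover, $E'+w$ is disjoint from $V$, because $V\subset\{|e_d\cdot(y-y_0)|\le d\alpha_d\}$.

*Step 2: the vortex.* Fix a nonzero smooth function with values in $[0,1]$ and compact support in the open ball of radius $1/2$. Transport it to $E'$ by the affine map that sends the unit ball to $E$ along its axes, and call the result $\beta$. With $e=\alpha_1e_1$, we have $|\partial_e\beta|+|\partial_e^2\beta|\le C$ and $\int\beta=c|E|$. Define
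$$\chi(y)=\int_0^1\beta(y-tw)\,dt,\qquad\sigma=(\partial_w\chi)\,e-(\partial_e\chi)\,w.$$
The field $\sigma$ is divergence-free and compactly supported in the tube. Furthermore, $\partial_w\chi(y)=\beta(y)-\beta(y-w)$, and $\int|\partial_e\chi|\le C|E|$. Since $\beta(\cdot-w)$ vanishes on $V$,
$$\left\|\int_V\sigma\,dy\right\|\ge(c\alpha_1-C\alpha_d)|E|. \tag{23}$$

*Step 3: its cost.* The convex function $\hat U=U-\ell_i$ has the same Hessian as $U$, is nonnegative, and vanishes on $V$. On the tube, (20) gives
$$\|\nabla\hat U\|=\|\nabla p+y-x_i\|\le2D+\|w\|\le CD.$$
Consequently $\hat U\le CD\|w\|$ on $E'+w$. Positive semidefiniteness gives
$$\int\sigma^\top\nabla^2U\,\sigma\le2\int(\partial_w\chi)^2\,\partial_e^2\hat U+2\int(\partial_e\chi)^2\,\partial_w^2\hat U.$$
In the first integral, $(\partial_w\chi)^2=\beta^2(y)+\beta^2(y-w)$. The term $\beta^2(y)$ contributes nothing, because $\hat U=0$ on $V$. Two integrations by parts give
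$$\int(\partial_w\chi)^2\,\partial_e^2\hat U=\int\hat U(y)\,\partial_e^2(\beta^2)(y-w)\,dy\le CD\|w\||E|.$$
For the second integral, put $\gamma=(\partial_e\beta)^2$. By Jensen's inequality, $(\partial_e\chi)^2\le\int_0^1\gamma(y-tw)\,dt$. One integration by parts gives
$$\int(\partial_e\chi)^2\,\partial_w^2\hat U\le\int\big(\gamma(y-w)-\gamma(y)\big)\,\partial_w\hat U\,dy\le CD\|w\||E|.$$
Hence $Q\le C\alpha_dD|E|$.

Keep only the term of $V$ in (21), and use (23) and $a_i\le C|E|$. This gives $c\alpha_1-C\alpha_d\le C\sqrt{\alpha_dD}$. Since $\alpha_d\le D\le2d\alpha_1$, we obtain $D\le C\sqrt{\alpha_dD}$, that is, $D\le C\alpha_d$. ∎

**Proposition 10.** *We have $\max_\Omega p-\min_\Omega p\le C_0h^2\log n$.*

*Proof.* We average over a cone, as in Sobolev's integral representation. Fix a smooth probability density $\kappa$ supported in $B(y_\Omega,r_\Omega)$. For $\bar y\in\Omega$ and $t\in[0,1]$, let
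$$\bar p(t)=\int p\big(\bar y+t(q-\bar y)\big)\kappa(q)\,dq.$$
Then $\bar p(0)=p(\bar y)$, while $\bar p(1)$ does not depend on $\bar y$. By (20) and Proposition 9, $|\bar p'(t)|\le CD\le Ch$.

A better bound holds for $t\ge h$. A change of variables gives
$$\bar p'(t)=\int_\Omega\xi_t\cdot\nabla p\,\rho\,dy,\qquad\xi_t(y)=\frac{y-\bar y}{t^{d+1}\rho(y)}\,\kappa\left(\bar y+\frac{y-\bar y}{t}\right).$$
The field $\xi_t$ is supported in $B(\bar y,Ct)$, and its Lipschitz constant on $\Omega$ is at most $Ct^{-d-1}$. By (20), the set $V_0$ contributes nothing, and on each $V_i$ we may replace $\xi_t$ by $\xi_t-\xi_t(x_i)$. Each region that meets the support thus contributes at most $Ct^{-d-1}D^2a_i$. These regions have total mass at most $C(t+D)^d\le Ct^d$. Hence $|\bar p'(t)|\le Ch^2/t$.

Integrating the two bounds over $[0,h]$ and $[h,1]$ gives
$$|p(\bar y)-\bar p(1)|\le Ch^2\big(1+\log(1/h)\big)\le Ch^2\log n.\qquad∎$$

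*Proof of Theorem 3:* Propositions 9 and 10 give (18). Since $x_i\in V_i$, we have $p(x_i)=\phi_i=\Lambda(a_i)$. Some robot has $a_i\le1/n$, so $\max_\Omega p\ge\Lambda(1/n)$.

If $\Lambda(1/n)>C_0h^2\log n$, then (18) shows that $p>0$ on $\Omega$. Thus $V_0$ is empty and $\sum_ia_i=1$. Some robot then has $a_j\ge1/n$, so $\min_\Omega p\le\Lambda(1/n)$. Both $\Lambda(1/n)$ and every $\Lambda(a_i)$ therefore lie between $\min_\Omega p$ and $\max_\Omega p$, which proves (19). ∎

*Proof of Theorem 1:* The function (6) satisfies Assumption 2, because $\tanh1>1/2$. By Theorem 2, almost every solution converges to a spectrally stable equilibrium.

Take $C_*^2=7C_0$. Then $\Lambda(1/n)=R^2/6>C_0h^2\log n$, and Theorem 3 applies. It gives the covering property, the diameter bound, and $|\tanh((1-na_i)/\tau)|\le1/2$. Hence $|na_i-1|\le0.55\,\tau$.

The probability density $\rho'=\sum_i(na_i)^{-1}\mathbf 1_{V_i}\rho$ lies between $\rho/2$ and $3\rho$, and $\|\rho'-\rho\|_{L^\infty}\le C\tau$. Sending each $V_i$ to $x_i^*$ shows that $W_\infty(\rho',\mu_{x^*})\le D$. By Proposition 1,
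$$W_\infty(\mu_{x^*},\rho)\le D+C\tau\le Ch.$$
Finally, $J(x^*)\le D^2/2\le C\min J$, by Proposition 11(i) below. ∎

**Remark 3.** A longer range, which still vanishes as $n\to\infty$, removes the need to know $n$ exactly. Suppose the robots know only a number $\bar a$ with $4/3\le n\bar a\le2$, and let $\Lambda(a)=\frac{R^2}2(1-a/\bar a)$. Assumption 2 holds, and $\Lambda(1/n)\ge R^2/8$. If $R^2\ge8C_0h\log n$, then (19) gives $|na_i-1|\le h/2$. The preceding proof again yields $W_\infty\le Ch$. One fixed controller thus serves every swarm size between $4/(3\bar a)$ and $2/\bar a$, provided that $R$ satisfies this bound for each of these sizes.

We close with three elementary limits on what a controller can achieve. The third is a standard degree argument on the configuration space.

**Proposition 11.**

*(i) Every configuration satisfies $W_1(\mu_x,\rho)\ge ch$ and $J(x)\ge ch^2$.*

*(ii) Let $\rho$ be uniform. Consider any law under which a robot stays at rest while there is no other robot within $2R$ and no boundary within $R$. If $R\le ch$, there is a nonempty open set of initial positions for which $W_1(\mu_{x(t)},\rho)\ge c$ at all times.*

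*(iii) Consider any law that produces, from all distinct initial positions in $\Omega$, collision-free trajectories that depend continuously on time and on the initial positions. There is a compact set of initial positions such that, for every $T>0$, one of them gives $W_1(\mu_{x(T)},\rho)\ge c$.*

*Proof.* (i) For small $c$, the $n$ balls of radius $ch$ around the robots carry at most half of the mass.

(ii) For small $c$, the robots fit in the interior of $B(y_\Omega,r_\Omega/4)$ at mutual distances greater than $2R$, and farther than $R$ from the boundary. They never move. A fixed amount of target mass lies outside $B(y_\Omega,r_\Omega/2)$.

(iii) For $\theta\in(S^{d-1})^{n-1}$, start from the distinct positions $x_1=y_\Omega$ and $x_{i+1}=x_i+3^{-i}r_\Omega\theta_i$. The maps
$$\theta\mapsto\left(\frac{x_{i+1}(t)-x_i(t)}{\|x_{i+1}(t)-x_i(t)\|}\right)_{i=1}^{n-1}$$
form a homotopy that starts at the identity. At $t=T$ the map has degree one, so it is onto. For some $\theta$, all these directions therefore coincide at time $T$, and the robots lie on a line. The mean distance from a line, under $\rho$, is at least $c$. ∎

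The word "almost" cannot be removed from Theorem 1. For the uniform density on a cube, robots that start on a coordinate axis through the center remain on it by symmetry.

## VI. Conclusion

We have proposed a limited-range version of the OTCC and proved a global performance guarantee for it. On convex polytopes of dimension $d\ge2$ with positive, Lipschitz, subanalytic densities, a range of order $n^{-1/d}\sqrt{\log n}$ suffices to reach the optimal error order from almost every admissible state. Short-range interaction therefore does not force a swarm to settle in a poor deployment.

The constants depend on the shape of the workspace, on the bounds of $\rho$, and on its Lipschitz constant, so they can be large for well-separated mixtures. We do not know whether the factor $\sqrt{\log n}$ is necessary. Non-convex workspaces remain open, as does the convergence time from typical initial states. Proposition 11(iii) shows that no continuous collision-free law has a time bound valid for all initial positions.
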